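# Standard Errors under Asynchronicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the feasible central limit theorem for the Hayashi–Yoshida estimator can be improved. We work with continuous Gaussian martingales whose spot variances are bounded above and below.

For deterministic sampling with negligible mesh, a studentization that is valid uniformly in the volatility exists if and only if a ratio of quadratic variations of times tends to zero. On the usual grids it does not. Without the lower bound on the spot variances, observationally identical models can have asymptotic variances in the ratio 3/2, which is the largest possible ratio of mean squared errors.

Independent Poisson sampling removes the obstruction. We construct a studentization without tuning parameters that attains the optimal Berry–Esseen rate $n^{-1/2}$ for merely measurable coefficients. The variance itself is harder to estimate. Its minimax rate is exactly $(n\log n)^{-1/3}$, whereas synchronous Poisson sampling permits $(\log n/n)^{1/2}$. For independent Poisson sampling we also determine the exact rate over Hölder classes.

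*Keywords:* non-synchronous observations, Hayashi–Yoshida estimator, studentization, minimax lower bound, Berry–Esseen bound

*MSC Classification:* 62M10, 62G05, 62G20, 60F05

## 1. Introduction

The estimator of Hayashi and Yoshida [8] recovers the quadratic covariation of two Itô processes from non-synchronous observations. Confidence statements require an estimate of its variance. Bibinger [3] proves a stable central limit theorem for continuous volatility and correlation processes and evaluates it for independent Poisson sampling. He then proposes a variance estimator made of quartic sums and one histogram correction. The histogram is the only part that smooths over time, and the result comes without a rate.

Other variance estimators, from [2] in the synchronous case to [9, 11, 12], also rely on regularity of the paths. For realized variance no regularity is needed, since two thirds of the sum of fourth powers is unbiased for the variance in every Gaussian martingale model. This raises two questions. Can the smoothing in [3] be dispensed with, and how accurate can a feasible limit theorem be? They matter in practice because empirical Hölder exponents of volatility are near 0.1 [7].

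We answer both questions in the Gaussian model without drift. The lower bounds use smooth coefficients, so they apply a fortiori to the model of [3]. The upper bounds do not cover drift or leverage.

* **Deterministic schemes (Theorem 1).** For every scheme we bound the accuracy of every studentization. With order $n$ observations and mesh $O(1/n)$, none is uniformly valid over continuous coefficients. Over $\alpha$-Hölder coefficients with $0<\alpha<1/4$, the Kolmogorov error is at least of order $n^{-2\alpha}/\log n$.
* **Poisson sampling, inference (Theorem 2).** Products of increments over *non-overlapping* intervals can replace the histogram. The Kolmogorov error is then $O(n^{-1/2})$ without any continuity, and no studentization does better.
* **Poisson sampling, estimation (Theorem 3).** We find the minimax rate for the variance, including its logarithmic factor. Without smoothness, asynchronicity costs a power of $n$.

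The closest refinements of the limit theorem are the Edgeworth expansion of Dalalyan and Yoshida [5] and the moderate deviations of Djellout and Yang [6]. Both assume deterministic volatility and concern the unstudentized estimator. We know of no earlier lower bound, or uniform rate, for its studentization. A lower bound for all denominators in a different problem, that of weakly dependent sums, is given in [20].

Several ideas come from elsewhere. That random design helps in variance estimation is known in regression [19, 16, 1], and that Poisson sampling sees all lags goes back to [15]. That bias and variance of a denominator enter coverage errors differently from mean squared errors is familiar from [17]. The proofs use two fuzzy hypotheses [18] and the Gaussian Stein method [13], with a second argument in the spirit of [14].

Section 2 collects two tools, and Section 3 introduces the model. Sections 4, 5 and 6 present the three theorems. Their proofs are given in Appendices A, B and C.

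## 2. Covariance mixtures and Stein's equation revisited

A mixture of centred bivariate Gaussian laws need not determine its mixing law. We need a bounded example, which the classical beta–gamma algebra supplies.

Let $\beta,\beta'$ be $\mathrm{Beta}(1/4,1/4)$ variables and $\varsigma$ a uniform sign, all independent. Define two laws for a random matrix $\Xi$:
$$\pi_0:\ \Xi=\operatorname{diag}(\beta,\beta'),\qquad \pi_1:\ \Xi=ee^{\top},\quad e=(\sqrt\beta,\ \varsigma\sqrt{1-\beta})^{\top}.$$

**Lemma 2.1.** *The mixture $\int \mathbf N(0,\Xi)\,\pi_j(d\Xi)$ is the same for $j=0,1$. Under both laws $0\le\Xi\le\mathrm{Id}$, $\mathbb E\,\Xi=\mathrm{Id}/2$, and each diagonal entry is $\mathrm{Beta}(1/4,1/4)$. Moreover*
$$\mathbb E_0\Xi_{11}\Xi_{22}=\tfrac14,\quad \mathbb E_0\Xi_{12}^2=0,\qquad \mathbb E_1\Xi_{11}\Xi_{22}=\mathbb E_1\Xi_{12}^2=\tfrac1{12}.\tag{1}$$

*Proof.* Let $Z,Z'$ be independent standard normal variables. The two mixtures are the laws of $(Z\sqrt\beta,Z'\sqrt{\beta'})$ and $Ze$. Since $Z^2$ is gamma with shape $1/2$, the variables $Z^2\beta$ and $Z^2(1-\beta)$ are independent gamma with shape $1/4$. Hence the squared coordinates have the same joint law in both cases. In both cases the signs are uniform and independent of each other and of the squares. Finally, $\mathbb E\beta=1/2$ and $\mathbb E\beta(1-\beta)=1/12$. □

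Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and write $d(T)=\sup_z|\mathbb P(T\le z)-\Phi(z)|$. The function
$$f(m,y)=\Phi(m\wedge y)\,\big(1-\Phi(m\vee y)\big)/\varphi(m)$$
is bounded and locally Lipschitz. For $m\ne y$ it satisfies
$$\partial_mf-mf=\mathbf 1_{\{m\le y\}}-\Phi(y),\qquad|\partial_mf|\le1,\qquad|y\,\partial_yf|\le C(1+|m|).\tag{2}$$
The first two statements are standard [4, Chapter 2]. For the third, monotonicity of $\Phi/\varphi$ gives $|\partial_yf|\le1$. If $|y|>2|m|$, we also have $|\partial_yf|\le\varphi(y)/\varphi(m)\le e^{-3y^2/8}$.

## 3. The variance of the Hayashi–Yoshida estimator

**Assumption 1.** $(X,Y)$ is a continuous centred Gaussian martingale on $[0,1]$, started at zero, with deterministic measurable spot covariance matrix
$$\Sigma_t=\begin{pmatrix}a_t&c_t\\c_t&b_t\end{pmatrix},\qquad\Lambda^{-1}\le a_t,b_t\le\Lambda,$$
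where $\Lambda>1$ is fixed.

Let $\mathcal S_0$ be the class of these $\Sigma$. For $0<\alpha\le1$ and a fixed $R>0$, let $\mathcal S_\alpha$ be the subclass with $\|\Sigma_t-\Sigma_s\|\le R|t-s|^\alpha$. By conditioning, our upper bounds extend to random $\Sigma$ in these classes that are independent of the driving Brownian motion and of the observation times. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\Lambda,R,\alpha$ and, later, the Poisson intensities.

Both processes are observed at $0$ and $1$. The remaining observation times, or *ticks*, divide $(0,1]$ into left-open intervals $I$ for $X$ and $J$ for $Y$, with increments $X_I$ and $Y_J$. We write $I\sim J$ if they intersect, and call $K=I\cap J$ a *cell*. Put $a(I)=\int_Ia_t\,dt$, and similarly for $b$ and $c$. The estimation error is
$$M=\sum_{I\sim J}X_IY_J-[X,Y]_1 .$$
For a statistic $\widehat V$ we put $T(\widehat V)=M/\widehat V^{1/2}$, with $T(\widehat V)=0$ if $\widehat V\le0$.

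Let $\mathcal O=\bigcup_{I\sim J}I\times J$, and let $\mathcal O^*$ be the set of $(s,t)$ such that both $(s,t)$ and $(t,s)$ lie in $\mathcal O$. Equivalently, $s$ and $t$ share an $I$ or a $J$. Given the ticks, $M$ is centred, and Isserlis' formula gives its variance (cf. [5]):
$$V=Q+P,\qquad Q=\iint_{\mathcal O}a_sb_t\,ds\,dt=\sum_{I\sim J}a(I)b(J),\tag{3}$$
$$P=\iint_{\mathcal O^*}c_sc_t\,ds\,dt=\sum_Ic(I)^2+\sum_Jc(J)^2-D,\qquad D=\sum_Kc(K)^2.$$

We use two quartic sums, of a kind familiar from [2, 3, 11]:
$$\widetilde V=\frac12\sum_I\Big(X_I\sum_{J\sim I}Y_J\Big)^2+\frac12\sum_J\Big(Y_J\sum_{I\sim J}X_I\Big)^2,\qquad U=2\widetilde V-\sum_{I\sim J}X_I^2Y_J^2 .$$
Let $\mathfrak s=\sum_I|I|^2+\sum_J|J|^2$.

**Proposition 3.1.** *Given the ticks,*
$$\mathbb E\widetilde V=V+D,\qquad\mathbb EU=2V-Q,\qquad 2D\le V,\qquad V\asymp Q\asymp\mathfrak s.$$
*The first three relations do not need the bounds on $a$ and $b$.*

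*Proof.* The expectations follow from $\mathbb E\xi^2\zeta^2=\mathbb E\xi^2\,\mathbb E\zeta^2+2(\mathbb E\xi\zeta)^2$ for centred Gaussian pairs.

Since $2|c_sc_t|\le a_sb_t+a_tb_s$, we have $V\le2Q$, and $a_sb_t+c_sc_t$ has a nonnegative integral over every symmetric set. Keeping only $\bigcup K\times K$ in (3) gives $V\ge\sum_K(a(K)b(K)+c(K)^2)\ge2D$. Keeping $\bigcup I\times I$ or $\bigcup J\times J$ gives $V\gtrsim\mathfrak s$.

Nested pairs contribute at most $\mathfrak s$ to $\sum_{I\sim J}|I||J|$. So do the other overlapping pairs, because each interval belongs to at most two of them. Hence $Q\lesssim\mathfrak s$. □

Estimating $V$ thus amounts to estimating either $D$ or $Q$.

## 4. Deterministic sampling

**Definition 1.** For a scheme with mesh $\delta=\max_{I,J}(|I|\vee|J|)$, put
$$\kappa_\alpha=\mathfrak s^{-1}\sum_K|K|^{2+2\alpha},\qquad\varrho=\delta/\sqrt{\mathfrak s}.$$

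The ratio $\kappa_0$ compares the quadratic variation of times of the joint grid with those of the two separate grids. The quantity $\varrho$ controls the infeasible normal approximation.

**Theorem 1.** *Let $0\le\alpha\le1$ and consider any deterministic scheme.*

*(i) Every statistic $\widehat V$, possibly randomized, satisfies*
$$\sup_{\mathcal S_\alpha}\mathbb E|\widehat V/V-1|\gtrsim\kappa_\alpha\qquad\text{and}\qquad\Delta\log(2+1/\Delta)\gtrsim\kappa_\alpha,$$
*where $\Delta=\varrho+\sup_{\mathcal S_\alpha}d(T(\widehat V))$. The suprema may be restricted to smooth, positive definite $\Sigma$.*

*(ii) We have $\sup_{\mathcal S_0}\mathbb E|\widetilde V/V-1|\lesssim\kappa_0+\varrho$.*

*(iii) Along a sequence of schemes with $\varrho\to0$, statistics with $\sup_{\mathcal S_0}d(T(\widehat V))\to0$ exist if and only if $\kappa_0\to0$.*

**Example.** Suppose that there are $O(n)$ ticks and that $\mathfrak s=O(1/n)$, so that the estimator is $\sqrt n$-consistent. Jensen's inequality gives $\kappa_\alpha\gtrsim n^{-2\alpha}$. The mesh condition of [3] implies $\varrho\to0$, so no studentization is uniformly valid over continuous coefficients.

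If $\delta=O(1/n)$, as for the synchronous equidistant and intermeshed grids of [3], then for $0<\alpha<1/4$ and large $n$
$$\inf_{\widehat V}\sup_{\mathcal S_\alpha}d(T(\widehat V))\gtrsim n^{-2\alpha}/\log n.$$
In contrast, two equidistant grids whose frequency ratio tends to infinity have $\kappa_0\to0$.

If the spot variances may be small, the size of the obstruction is a universal constant.

**Proposition 4.1.** *Drop the lower bound on $a$ and $b$, and let $\Sigma$ be random and independent of the Brownian motion.*

*(i) If two such models give the observations the same law, the ratio of their values of $\mathbb EM^2$ is at most $3/2$.*

*(ii) For every sequence of deterministic schemes with $\delta\to0$ there are two sequences of models, with smooth, positive definite and uniformly bounded $\Sigma$, that give the observations the same law. With a common deterministic normalization, $M$ converges in law and in second moment to $\mathbf N(0,3)$ in one and to $\mathbf N(0,2)$ in the other.*

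*Proof.* By Proposition 3.1, $\mathbb EM^2\le\mathbb E\widetilde V\le\frac32\mathbb EM^2$. The middle term depends only on the law of the observations, which proves (i).

Fix a smooth function $0\le\psi\le1$, not identically zero, with compact support in $(0,1)$. Let $\psi_K$ be its affine copy on an interval $K$. Choose cells $K_1,\dots,K_q$ at mutual distances greater than $2\delta$, with $q\to\infty$. Put $m=\min_i\int\psi_{K_i}$ and
$$\Sigma=\varepsilon\,\mathrm{Id}+m\sum_{i\le q}\frac{\psi_{K_i}}{\int\psi_{K_i}}\,\Xi_i,\qquad\Xi_i\ \text{i.i.d. with law }\pi_j.$$
The increments of $(X,Y)$ over the cells are independent and determine the observations. By Lemma 2.1 their laws do not depend on $j$.

For $\varepsilon=0$ we have $M=\sum_i(X_{K_i}Y_{K_i}-c(K_i))$. By (1), $M/m$ is then a sum of $q$ centred i.i.d. variables with a fixed law, of variance $1/4$ for $j=0$ and $1/6$ for $j=1$. Normalize by $m\sqrt{q/12}$. For each scheme $M$ is $L^2$-continuous in $\varepsilon$, so sufficiently small $\varepsilon>0$ preserve the limits. □

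## 5. Independent Poisson sampling

**Assumption 2.** The ticks of $X$ and $Y$ in $(0,1)$ form Poisson processes with intensities $n\lambda_1$ and $n\lambda_2$, where $n\in\mathbb N$ and $\lambda_1,\lambda_2>0$. They are independent of each other and of $(X,Y)$.

Here $\kappa_0$ has a positive limit in probability. By Theorem 1, uniform validity *conditionally on the ticks* is therefore impossible. But the unfavourable coefficients in that theorem are aligned with the ticks, which independence excludes. We exploit this by averaging over the scheme.

Let $E_1,E_2$ be independent exponential variables with rates $\lambda=(\lambda_1,\lambda_2)$. Define
$$p(u)=\mathbb P(E_1+E_2\le u),\qquad k=1-p,$$
$$\mathcal L=\Big(1-\frac1{\lambda_1}\frac d{du}\Big)\Big(1-\frac1{\lambda_2}\frac d{du}\Big),\qquad w_\lambda=\mathcal L(k/p).$$
The *hull* of a family of intervals is the smallest interval containing them, and $L$ denotes its length. An interval is *inner* if both its endpoints are Poisson points in $(0,1)$. With $n_1,n_2$ the numbers of observed increments of $X$ and $Y$, our estimator is
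$$\widehat V^*=\frac12\,U+\frac12\sum_{\substack{I\cap J=\emptyset\\ I,J\text{ inner}}}w_{(n_1,n_2)}\big(L(I,J)\big)\,X_I^2Y_J^2 .\tag{4}$$
It involves no bandwidth and no unknown quantity.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\sup_{\mathcal S_0}d\big(T(\widehat V^*)\big)\lesssim n^{-1/2}.$$
*Conversely, for $a=b=1$, $c=1/2$ and large $n$, every statistic $\widehat V$ has $d(T(\widehat V))\gtrsim n^{-1/2}$.*

In all proofs for Poisson sampling we use the *stationary scale*. Time is multiplied by $n$ and the processes by $\sqrt n$. The horizon becomes $[0,n]$, the intensities become $\lambda_1,\lambda_2$, and $V$ is multiplied by $n^2$. The weight in (4) becomes $w_{\hat\lambda}$ with $\hat\lambda=(n_1,n_2)/n$.

We also extend the Poisson processes to $\mathbb R$ and put $\Sigma=0$ outside $[0,n]$. Using the intervals of the extended processes does not change $M$, $U$ or $V$. The following identity explains the weights.

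**Proposition 5.1.** *On the stationary scale, let $\chi\in C^2(0,\infty)$ satisfy $|(\chi/p)^{(j)}(u)|\le Cu^{-4}e^{-\gamma u}$ for $j=0,1,2$ and some $\gamma>0$. With $w=\mathcal L(\chi/p)$,*
$$\mathbb E\sum_{I\cap J=\emptyset}w(L)X_I^2Y_J^2=\iint\chi(|t-s|)\,a_sb_t\,ds\,dt.$$
*Moreover, with $k^*(u)=e^{-\lambda_1u}+e^{-\lambda_2u}-e^{-(\lambda_1+\lambda_2)u}$,*
$$\mathbb EQ=\iint k(|t-s|)\,a_sb_t\,ds\,dt,\qquad\mathbb EP=\iint k^*(|t-s|)\,c_sc_t\,ds\,dt.\tag{5}$$

*Proof.* Given the ticks, $X_I^2Y_J^2$ has mean $a(I)b(J)$ for disjoint intervals. Let $t=s+u$ with $u>0$, and consider the intervals $I\ni s$ and $J\ni t$. The case $t<s$ is symmetric.

The distances from $s$ to the ends of $I$ and from $t$ to the ends of $J$ are four independent exponential variables. The intervals are disjoint when the two inward distances add up to at most $u$, which has probability $p(u)$. In that case $L$ equals $u$ plus the two outward distances. Two integrations by parts give $\mathbb E\,w(u+E_1+E_2)=\chi(u)/p(u)$, and the first claim follows. Fubini's theorem applies by (11) below.

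For (5), note that $\mathbb P((s,t)\in\mathcal O)=k(u)$ and $\mathbb P((s,t)\in\mathcal O^*)=k^*(u)$. □

The function $p(u)/u^2$ is smooth in $(u,\lambda)$ and positive up to $u=0$. The function $k$ and its derivatives decay exponentially. So $\chi=k$ is admissible, and, locally uniformly in $\lambda$,
$$|w_\lambda(u)|+|\nabla_\lambda w_\lambda(u)|\le\bar w(u):=Cu^{-4}e^{-\gamma u}.\tag{6}$$
By Proposition 3.1, the estimator (4) is therefore unbiased for $\mathbb EV$, apart from edge effects and the estimation of $\lambda$.

**Remark 1.** The estimator in [3, Proposition 6.1] could not serve as a starting point. Its consistency proof treats $N\sum(\Delta T_j)^2$ and $N\sum\Delta T_j\Delta T_{j+1}$, formed from the $N$ refresh times, as having the same limit. For Poisson sampling with equal intensities these limits are $14/9$ and $1$.

## 6. Optimal variance estimation

Theorem 2 might suggest that $V$ can be estimated with relative error $n^{-1/2}$. For rough coefficients this is false. Recall that $nV$ is of order one on the original scale.

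**Theorem 3.** *Under Assumptions 1 and 2, as $n\to\infty$,*
$$\inf_{\widehat V}\sup_{\mathcal S_\alpha}\mathbb E\,|n\widehat V-nV|\asymp r_n:=\begin{cases}n^{-\frac{1+4\alpha}{3+4\alpha}}(\log n)^{-\frac{1+2\alpha}{3+4\alpha}},&0\le\alpha<1/4,\\[1mm] n^{-1/2},&1/4\le\alpha\le1.\end{cases}$$
*The infimum is over all statistics, which may depend on $\alpha$ and on the intensities. The lower bound holds already for smooth, positive definite $\Sigma\in\mathcal S_\alpha$. In particular, the rate over the continuous members of $\mathcal S_0$ is $(n\log n)^{-1/3}$.*

Two features of the proof explain this rate. First, a very short interval of $X$ inside an interval of $Y$ is informative about $a_sb_t$ and almost unaffected by $c$. Each dyadic length of the surrounding interval supplies the same amount of information, and pooling these lengths gains the logarithm.

Second, the estimation risk involves the standard deviation of $\widehat V/V$, whereas the Kolmogorov error involves only its variance. This is why Theorem 2 has the faster rate.

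The polynomial loss in Theorem 3 is caused by asynchronicity.

**Proposition 6.1.** *Under Assumption 1, let both processes be observed at the points of one independent Poisson process with known intensity $n\lambda$. Then some statistic satisfies $\sup_{\mathcal S_0}\mathbb E|n\widehat V-nV|\lesssim(\log n/n)^{1/2}$.*

## Appendix A. Proof of Theorem 1

### A.1. Normal approximation and upper bound

We can write $M=\sum_i\mu_i(Z_i^2-1)$ with independent standard normal $Z_i$. Since $\mathcal O\subset\{|s-t|\le2\delta\}$, the operator with kernel $\mathbf 1_{\mathcal O}$ has norm at most $4\delta$. Hence $|\mu_i|\le4\Lambda\delta$. The Berry–Esseen theorem for independent summands gives
$$d(M/\sqrt V)\lesssim\max_i|\mu_i|/\sqrt V\lesssim\varrho.\tag{7}$$

The term of $\widetilde V$ indexed by $I$ has $L^2$-norm at most $C|I|\sum_{J\sim I}|J|\le3C\delta|I|$, and likewise for $J$. These norms add up to $O(\mathfrak s)$. Terms whose indexing intervals are more than $2\delta$ apart are independent. Hence $\operatorname{Var}\widetilde V\lesssim\delta^2\mathfrak s$. The bias is $D\lesssim\kappa_0\mathfrak s$, which proves (ii).

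Part (iii) follows from (i), (ii) and (7).

### A.2. Lower bounds

For a small constant $\varepsilon_0>0$ let
$$\Sigma=\mathrm{Id}+\varepsilon_0\sum_K|K|^\alpha\psi_K\,\Xi_K,\qquad\Xi_K\ \text{i.i.d. with law }\pi_j.$$
Every realization is smooth, positive definite and in $\mathcal S_\alpha$. By Lemma 2.1, applied cell by cell, the law of the observations does not depend on $j$.

Put $v_j=\mathbb E_jV$. In (3), only pairs $(s,t)$ in a common cell contribute to $v_0-v_1$. By (1),
$$v_0-v_1=\frac{\varepsilon_0^2}{12}\Big(\int\psi\Big)^2\sum_K|K|^{2+2\alpha}\asymp\kappa_\alpha\mathfrak s.\tag{8}$$
If the risk of $\widehat V$ is finite, then $\mathbb E_0\widehat V=\mathbb E_1\widehat V$, so $\max_j\mathbb E_j|\widehat V-V|\ge(v_0-v_1)/2$. Since $V\asymp\mathfrak s$, the first bound in (i) follows.

For the second bound we may assume $\Delta\le1/2$. Changing one $\Xi_K$ changes $V$ by $O(\delta|K|)$. The Efron–Stein inequality gives $\mathbb E_j|V/v_j-1|\lesssim\varrho$. Together with (7), this shows that under either mixture
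$$d(M/\sqrt{v_j})\lesssim\Delta,\qquad d(T(\widehat V))\le\Delta.$$

Let $A=\log|M/\sqrt{v_j}|$, $B=\log|T(\widehat V)|$ and $\theta_j=\frac12\log(v_j/v_0)$, which is bounded. Let $G=\frac12\log(\widehat V/v_0)$, with $G=\infty$ if $\widehat V\le0$. Whenever $A$ and $B$ are finite,
$$G=\theta_j+A-B.$$

Write $[\,\cdot\,]_q$ for clipping to $[-q,q]$, and take $q=\log(1/\Delta)$. Both $A$ and $B$ are within Kolmogorov distance $C\Delta$ of $\log|Z|$, with $Z$ standard normal. Therefore
$$\mathbb P_j(|A|\vee|B|>q)\lesssim\Delta,\qquad|\mathbb E_j[A]_q-\mathbb E_j[B]_q|\lesssim q\Delta.$$
It follows that
$$\mathbb E_j[G]_{2q+|\theta_1|}=\theta_j+O(q\Delta).$$
The left-hand side does not depend on $j$, and $\theta_0=0$. By (8) we obtain $\kappa_\alpha\lesssim|\theta_1|\lesssim q\Delta$. □

## Appendix B. Proof of Theorem 2

### B.1. Moments of local sums

We work on the stationary scale with two kinds of sums.

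A *chain sum* runs over tuples of at most five observation intervals with connected union. Each term is a function of these intervals and their increments. It vanishes unless the hull meets $[0,n]$, and its $L^2$-norm given the ticks is at most $C(1+L)^3$. Both $U$ and $V$ are chain sums.

A *pair sum* has the form
$$S(\omega)=\sum_{I,J\text{ inner}}\omega(I,J)X_I^2Y_J^2,$$
where $\omega$ is deterministic and translation invariant, and $|\omega|\le Ce^{-\gamma L}$ for $L>2$. Let $\mu$ be Lebesgue measure on the four endpoints of $(I,J)$ modulo translation. Then $\mu(L\in du)=Cu^2du$.

**Lemma B.1.** *Uniformly on $\mathcal S_0$, a chain sum has mean and variance $O(n)$. A pair sum satisfies*
$$\operatorname{Var}S(\omega)\lesssim n\Big(1+\int_{L\le2}\omega^2|I|^2|J|^2\,d\mu\Big),\tag{9}$$
$$\mathbb E\,S(|\omega|)\lesssim n\int|\omega||I||J|\,d\mu.\tag{10}$$
*Including the pairs that are not inner adds terms of total $L^1$-norm at most $C\int L\,|\omega||I||J|\,d\mu$.*

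*Proof.* We use the multivariate Mecke formula [10, Theorem 4.4]. It states that an expected sum over tuples of distinct Poisson points equals the integral, against the intensity, of the expected summand with these points added to the process.

Given the ticks, $\|X_I^2Y_J^2\|_2\lesssim|I||J|$. Apply the formula to the four endpoints and drop the requirement that they are consecutive. This gives (10). It also gives the last claim, because the hull of a contributing pair that is not inner contains $0$ or $n$.

For the variances, let $S_{i,q}$ collect the terms of a sum $S$ whose hull starts in $(i,i+1]$ and ends in $(i+q-1,i+q]$. It depends only on ticks and increments in $(i,i+q]$. For fixed $q$, these variables are independent at distances $|i-i'|\ge q$, and at most $n+q$ of them are nonzero. Hence
$$\sqrt{\operatorname{Var}S}\le2\sqrt n\sum_{q\ge1}q\sup_i\|S_{i,q}\|_2,\qquad\mathbb E|S|\le2n\sum_{q\ge1}q\sup_i\|S_{i,q}\|_2 .$$
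Let $\nu$ be the number of ticks in $(i,i+q]$.

For a chain sum, $S_{i,q}$ has $O(\nu^5)$ terms. It vanishes unless one process has a gap of length at least $(q-2)/5$ in $(i,i+q]$. So $\|S_{i,q}\|_2$ decays exponentially in $q$. The same holds for the terms of a pair sum with $L>2$, by the decay of $\omega$.

The terms with $L\le2$ have $q\le4$. For them, the Cauchy–Schwarz inequality and the Mecke formula give
$$\mathbb ES_{i,q}^2\lesssim\mathbb E\Big[\nu^2\sum\omega^2|I|^2|J|^2\Big]\lesssim\mathbb E(\nu+4)^2\int_{L\le2}\omega^2|I|^2|J|^2d\mu.\qquad\square$$

If $|\omega|\le w(L)$ for a function $w$, then
$$\int|\omega||I||J|\,d\mu\lesssim\int_0^\infty w(u)u^4du,\qquad\int_{L\le2}\omega^2|I|^2|J|^2d\mu\lesssim\int_0^2w(u)^2u^6du.\tag{11}$$

### B.2. The denominator

Put $\bar V=\mathbb EV\asymp n$. The event
$$\mathcal G=\{V\le2\bar V,\ |\hat\lambda_i-\lambda_i|\le\lambda_i/2\text{ for }i=1,2\}$$
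depends only on the ticks. By Chebyshev's inequality, $\mathbb P(\mathcal G^c)\lesssim1/n$.

**Lemma B.2.** *We can write $\widehat V^*/\bar V=1+\epsilon_1+\epsilon_2$, where*
$$\mathbb E\epsilon_1=0,\qquad\mathbb E\epsilon_1^2\lesssim n^{-1/2},\qquad\mathbb E\,\mathbf 1_{\mathcal G}|\epsilon_2|\lesssim n^{-1/2}.$$

*Proof.* Let $\eta=n^{-1/2}$. Let $S$ be the pair sum with weight $w_\lambda(L)\mathbf 1_{\{I\cap J=\emptyset,\,L>\eta\}}$, and let $\bar S$ be the same sum with $\bar w$ in place of $w_\lambda$. Define $\epsilon_1$ by centring $(U+S)/(2\bar V)$. By (6), (9) and (11), $S$ and $\bar S$ have variance $O(n/\eta)$. This gives the bound for $\epsilon_1$.

The remainder $2\bar V\epsilon_2$ has three parts.

1. The bias $\mathbb E(U+S)-2\bar V$ is $O(n\eta+1)$, by Propositions 3.1 and 5.1, Lemma B.1 and (11).
2. The terms of (4) with $L\le\eta$ have $L^1$-norm $O(n\eta)$ on $\mathcal G$, by (6), (10) and (11).
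3. Replacing $\lambda$ by $\hat\lambda$ in $S$ changes it by at most $|\hat\lambda-\lambda|\bar S$ on $\mathcal G$. Here $\|\hat\lambda-\lambda\|_2\lesssim n^{-1/2}$ and $\|\bar S\|_2\lesssim n$.

On $\mathcal G$, each part is thus $O(\sqrt n)$ in $L^1$. □

Put
$$m=M/\sqrt{\bar V},\qquad v=\max(\widehat V^*/\bar V,\,1/4),\qquad y=z\sqrt v.$$
Lemma B.2 gives $\mathbb P(\widehat V^*<\bar V/4)\lesssim n^{-1/2}$. It therefore suffices to compare $\mathbb P(m\le y)$ with $\Phi(z)$.

Let $\Psi(x)=\Phi\big(z\sqrt{\max(1+x,1/4)}\big)$. Uniformly in $z$, this function is Lipschitz and satisfies $|\Psi(x)-\Psi(0)-\Psi'(0)x|\le Cx^2$. We use the first property for $\epsilon_2$ and the second for $\epsilon_1$, and obtain
$$\sup_z|\mathbb E\Phi(y)-\Phi(z)|\lesssim n^{-1/2}.\tag{12}$$

### B.3. Decoupling the numerator

It remains to show that $|\mathbb P(m\le y)-\mathbb E\Phi(y)|\lesssim n^{-1/2}$. We may assume $\mathbb P(m=y)=0$, since this excludes only countably many $z$.

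Given the ticks, the increments are linear functions of a standard Gaussian vector $\zeta$, and $M=\zeta^\top A\zeta-\operatorname{tr}A$ with $A$ symmetric. Put $\mathcal Dg=\langle A\zeta,\nabla g\rangle$. Gaussian integration by parts gives $\mathbb E[Mg]=\mathbb E[\mathcal Dg]$, conditionally on the ticks, for locally Lipschitz $g$ with polynomially bounded gradient.

Take $g=f(m,y)$. By (2) and the bound $|\mathcal Dy|\le2|y||\mathcal D\widehat V^*|/\bar V$,
$$\big|\mathbb E\,\mathbf 1_{\mathcal G}(\mathbf 1_{\{m\le y\}}-\Phi(y))\big|\le\mathbb E\Big|1-\frac{\mathcal DM}{\bar V}\Big|+\frac C{\bar V^{3/2}}\,\mathbb E\,\mathbf 1_{\mathcal G}(1+|m|)|\mathcal D\widehat V^*|.\tag{13}$$

The operator $\mathcal D$ obeys the product rule, and
$$2\,\mathcal DX_I=a(I)\sum_{J\sim I}Y_J+\sum_{J\sim I}c(I\cap J)\sum_{I'\sim J}X_{I'},\tag{14}$$
with a symmetric formula for $Y_J$. Hence $\mathcal DM$ and $\mathcal DU$ are chain sums. Since $\mathbb E\,\mathcal DM=\mathbb EM^2=\bar V$, Lemma B.1 shows that the first term on the right of (13) is $O(n^{-1/2})$.

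On $\mathcal G$, the conditional second moment of $m$ is at most $2$. By the conditional Cauchy–Schwarz inequality, the second term in (13) is $O(n^{-1/2})$ provided that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\mathbb E\big[(\mathcal D\widehat V^*)^2\mid\text{ticks}\big]^{1/2}\Big]\lesssim n.\tag{15}$$

Lemma B.1 gives $\|\mathcal DU\|_2\lesssim n$. For a pair $(I,J)$, let $L^+$ be the length of the hull of all intervals that can be reached from $I$ or $J$ in at most two overlap steps. By (14), $\mathcal DX_I$ is conditionally Gaussian with standard deviation $O(|I|\sqrt{L^+})$. So $\mathcal D(X_I^2Y_J^2)$ has conditional $L^2$-norm $O(|I||J|L^+)$.

The excess $L^+-L$ is at most a sum of eight exponential waiting times, determined by the ticks outside the hull of $(I,J)$. The Mecke formula therefore gives
$$\mathbb E\sum_{I,J\text{ inner}}\bar w(L)|I||J|L^+\lesssim n\int_0^\infty\bar w(u)(1+u)u^4du\lesssim n.$$
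This proves (15). Together with (12) and (13), it yields the upper bound of Theorem 2.

### B.4. Optimality

We return to the original scale, with $a=b=1$ and $c=1/2$. With probability $1-O(1/n)$ we have $C^{-1}<nV<C$, $\delta\le n^{-4/5}$, and at most $Cn$ cells. Uniformly over such schemes, the Edgeworth expansion in [5, Theorem 1] gives
$$\mathbb P(M\le0\mid\text{ticks})=\frac12+\frac{\operatorname{cum}_3}{6\sqrt{2\pi}\,V^{3/2}}+O(n^{-3/5}),$$
where $\operatorname{cum}_3$ is the conditional third cumulant of $M$.

Write the estimator as a bilinear form in the cell increments. All coefficients and covariances are nonnegative. Hence $\operatorname{cum}_3$ is at least the sum of the third cumulants of the products $X_KY_K$, which is a positive multiple of $\sum_K|K|^3\gtrsim n^{-2}$. For every $\widehat V$ and large $n$ it follows that
$$\mathbb P(T(\widehat V)\le0)\ge\mathbb P(M\le0)\ge\tfrac12+C^{-1}n^{-1/2}.\qquad\square$$

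## Appendix C. Proofs of Theorem 3 and Proposition 6.1

On the stationary scale the loss is $|\widehat V-V|/n$. For $\alpha<1/4$ we choose $\eta$ such that $1/(3\eta)$ is an integer and
$$\eta^{3+4\alpha}\asymp n^{4\alpha-1}/\log n.$$
Then
$$\eta(\eta/n)^{2\alpha}\asymp\big(n\eta\log(1/\eta)\big)^{-1/2}\asymp r_n.\tag{16}$$

### C.1. Upper bound

Let $\eta\le1/4$ and $\tau=\sqrt\eta$. Define
$$g(u)=\eta^{-2}(18-24u/\eta)\mathbf 1_{[0,\eta]}(u),\qquad h(u)=\frac{\mathbf 1_{[\tau,1]}(u)}{u^2\log(1/\tau)}.$$
Then $\int ug=\int uh=1$ and $\int u^2g=0$. We give nested pairs the weight
$$\omega_1(I,J)=\mathbf 1_{\{I\subset J\}}\,\frac{e^{\lambda_1|I|+\lambda_2|J|}}{\lambda_1^2\lambda_2^2}\,g(|I|)\,h(|J|-|I|).$$
By (9),
$$\operatorname{Var}S(\omega_1)\lesssim n+n\int g^2u^2du\int h^2u^3du\lesssim\frac n{\eta\log(1/\eta)}.\tag{17}$$

**The mean.** The intervals $I$ have intensity $\lambda_1^2e^{-\lambda_1|I|}$ with respect to Lebesgue measure on their endpoints, and similarly for $J$. These factors cancel the fraction in $\omega_1$. Given the ticks, a nested pair has $\mathbb EX_I^2Y_J^2=a(I)b(J)+2c(I)^2$. Therefore
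$$\mathbb ES(\omega_1)=\iint k_1(|t-s|)a_sb_t\,ds\,dt+2\iint k_2(|t-s|)c_sc_t\,ds\,dt+O(1).$$
The $O(1)$ is the edge term of Lemma B.1, and the kernels are
$$k_1(u)=\int_0^\eta\bar g(x)\,\bar h\big((u-x)_+\big)\,dx,\qquad k_2(u)=\int g(x)(x-u)_+\,dx,$$
$$\bar g(x)=\int_x^\infty g,\qquad\bar h(u)=\int h(x)(x-u)_+\,dx.$$
To obtain $k_1$, take $t=s+u$ and let $x$ be the distance from $s$ to the right end of $I$. Then $t\in J$ exactly when the right margin of $J$ beyond $I$ is at least $(u-x)_+$.

The kernel $k_2$ is bounded, is supported in $[0,\eta]$, and has integral zero. Hence, on $\mathcal S_\alpha$,
$$\Big|2\iint k_2\,c_sc_t\Big|=\Big|\iint_{\mathbb R^2}k_2\,(c_s-c_t)^2\Big|\lesssim n\eta(\eta/n)^{2\alpha}+1.\tag{18}$$

**The correction.** We correct the kernel $k_1$ to $k$ by means of disjoint pairs. Put $\chi=k-k_1$. We have $k_1(0)=1=k(0)$, and $k_1$ vanishes on $[2,\infty)$. Moreover $k_1\in C^2(0,\infty)$, with
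$$k_1'(u)=\int_0^u\bar g(x)\bar h'(u-x)dx,\qquad k_1''(u)=\bar g(u)\bar h'(0)+\int_0^u\bar g(x)h(u-x)dx.$$
The ingredients satisfy
$$|\bar g|\lesssim\eta^{-1}\mathbf 1_{[0,\eta]},\qquad|\bar h|\le1,\qquad|\bar h'(u)|\lesssim(u\vee\tau)^{-1},\qquad h(u)\lesssim(u\vee\tau)^{-2}.$$
Since $\eta\le\tau/2$, it follows that
$$|\chi^{(j)}(u)|\lesssim u^{1-j}/(u\vee\tau),\qquad j=0,1,2,\quad0<u\le2.$$
Thus $w=\mathcal L(\chi/p)$ satisfies $|w(u)|\lesssim u^{-3}/(u\vee\tau)$ on $(0,2]$, and it equals $w_\lambda$ beyond $2$.

Let $\omega_2=w(L)\mathbf 1_{\{I\cap J=\emptyset\}}$. By (9) and (11), $\operatorname{Var}S(\omega_2)\lesssim n/\tau$, which is dominated by the bound in (17). By Proposition 5.1 and Lemma B.1, $\mathbb ES(\omega_2)=\iint\chi\,a_sb_t+O(1)$.

**The estimator.** Put $\widehat V=\frac12\big(U+S(\omega_1)+S(\omega_2)\big)$. Recall that $U$ and $V$ have variance $O(n)$. Proposition 3.1, together with (5), (17) and (18), gives
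$$n^{-1}\|\widehat V-V\|_2\lesssim\eta(\eta/n)^{2\alpha}+\big(n\eta\log(1/\eta)\big)^{-1/2}.$$
For $\alpha<1/4$ use (16). For $\alpha\ge1/4$ take $\eta=1/4$.

### C.2. Lower bound

For $\alpha\ge1/4$, compare $\Sigma=\mathrm{Id}$ with $(1+\varepsilon_0n^{-1/2})\mathrm{Id}$ for a small constant $\varepsilon_0>0$. The Kullback–Leibler divergence is $O(\varepsilon_0^2)$. With probability tending to one, the two values of $V/n$ differ by at least a constant times $\varepsilon_0n^{-1/2}$. The two-point argument gives the claim.

Now let $\alpha<1/4$. Divide the middle third of each block $(i,i+1]$, $0\le i<n$, into *bins* $B$ of length $\eta$. Put
$$\Sigma=\mathrm{Id}+\varepsilon\sum_B\psi_B\,\Xi_B,\qquad\varepsilon=\varepsilon_0(\eta/n)^\alpha,\qquad\Xi_B\ \text{i.i.d. with law }\pi_j.$$
For small $\varepsilon_0\le1/20$, all realizations are smooth and positive definite, and they belong to $\mathcal S_\alpha$ on the original scale.

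We also reveal both processes at all integer times. This only helps the statistician and makes the $n$ blocks i.i.d. The target $V$ is unchanged.

**Lemma C.1.** *The $\chi^2$-divergence between the two laws of one block is $O(\varepsilon^4\eta^3\log(1/\eta))$.*

*Proof.* Condition on the ticks of the block. Let $\nu$ be the number of observed increments, and divide each by the square root of the length of its interval. For a bin $B$ put
$$u_B=\max_{I\cap B\ne\emptyset}\min(1,\eta/|I|),\qquad u_B'=\max_{J\cap B\ne\emptyset}\min(1,\eta/|J|).$$

*Step 1: the Gaussian densities.* Given the matrices $\Xi_B$, the normalized increments are centred Gaussian with covariance
$$\mathrm{Id}+\sum_B\big(\Xi_{B,11}A_B+\Xi_{B,22}A_B'+\Xi_{B,12}C_B\big).$$
Here $A_B$ is diagonal on the $X$-coordinates, with entries $\varepsilon|I|^{-1}\int_I\psi_B$, and $A'_B$ is its analogue for $Y$. The symmetric matrix $C_B$ has the mixed entries $\varepsilon(|I||J|)^{-1/2}\int_{I\cap J}\psi_B$. In operator norm,
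$$\|A_B\|\le\varepsilon u_B,\qquad\|A'_B\|\le\varepsilon u'_B,\qquad\|C_B\|^2\le\varepsilon^2u_Bu'_B.\tag{19}$$
The last bound holds because $A_B+A_B'+C_B$ is positive semidefinite.

Let the entries of all $\Xi_B$ range over $[-1,1]$. The perturbation of $\Sigma$ then has norm at most $2\varepsilon$ at each time, so the covariance has its eigenvalues in $[0.9,1.1]$. Its Gaussian density $\mathsf p$ and the derivatives in any two matrix directions $A,A'$ thus satisfy
$$\mathsf p(x)\ge C^{-\nu}e^{-0.6|x|^2},\tag{20}$$
$$|\partial_A\partial_{A'}\mathsf p(x)|\le C\|A\|\|A'\|(\nu+|x|^2)^2\,\mathsf p(x)\le C^\nu\|A\|\|A'\|e^{-0.4|x|^2}.\tag{21}$$

*Step 2: switching one bin.* We change the law from $\pi_0$ to $\pi_1$ one bin at a time, conditionally on the matrices of the other bins. If $B$ contains no tick, it affects the observations only through the total increment of $(X,Y)$ over $B$. By Lemma 2.1 the switch then changes nothing.

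Otherwise, regard the density as a function $\mathsf p(\xi_1,\xi_2,\xi_3)$ of $(\Xi_{B,11},\Xi_{B,22},\Xi_{B,12})$. Both laws are invariant under $\xi_3\mapsto-\xi_3$, so we may symmetrize in $\xi_3$. Taylor's formula, with (19) and (21), gives
$$\tfrac12\sum_\pm\mathsf p(\xi_1,\xi_2,\pm\xi_3)=\mathsf p(\xi_1,0,0)+\mathsf p(0,\xi_2,0)-\mathsf p(0,0,0)+O\big(C^\nu\varepsilon^2u_Bu'_Be^{-0.4|x|^2}\big).$$
Only the derivatives $\partial_3^2\mathsf p$ and $\partial_1\partial_2\mathsf p$ enter the remainder. The three leading terms have the same expectation under $\pi_0$ and $\pi_1$, because the diagonal entries have the same marginal laws.

At most $\nu$ bins contain a tick. Summing over them, and using (20) and the Cauchy–Schwarz inequality, we bound the conditional $\chi^2$-divergence by
$$C^\nu\varepsilon^4\sum_B\mathbf 1_{\{B\text{ contains a tick}\}}\,u_B^2\,u_B'^2.\tag{22}$$

*Step 3: averaging over the ticks.* Up to a constant, the factor $C^\nu$ amounts to multiplying both Poisson intensities by $C$. We may therefore ignore it.

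Let $3\eta<x<1$. Since $B$ lies in the middle third of the block, $u_B>x$ forces two Poisson ticks of $X$ within distance $\eta/x$ of $B$. Hence, for all $0<x<1$,
$$\mathbb P(u_B>x)\lesssim1\wedge(\eta/x)^2,\qquad\mathbb P(u_B>x,\ B\text{ contains an }X\text{-tick})\lesssim\eta\,(1\wedge\eta/x).$$
Integrating against $2x\,dx$ gives
$$\mathbb Eu_B^2\lesssim\eta^2\log(1/\eta),\qquad\mathbb Eu_B^2\mathbf 1_{\{B\text{ contains an }X\text{-tick}\}}\lesssim\eta^2.$$
The same bounds hold for $Y$. The two tick processes are independent, so each summand in (22) has expectation $O(\eta^4\log(1/\eta))$. There are $1/(3\eta)$ bins in the block. □

By Lemma C.1 and the choice of $\eta$, the Kullback–Leibler divergence between the two laws of all the data is at most
$$Cn\varepsilon^4\eta^3\log(1/\eta)\le C\varepsilon_0^4.$$
For small $\varepsilon_0$, their total variation distance is at most $1/4$.

Next we separate the targets. Since $k(0)=k^*(0)=1$, formulas (1), (5) and (16) give, for large $n$,
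$$\Gamma:=\mathbb E_0V-\mathbb E_1V=\varepsilon^2\sum_B\iint\psi_B(s)\psi_B(t)\Big(\frac k6-\frac{k^*}{12}\Big)(|t-s|)\,ds\,dt\asymp n\eta\varepsilon^2\asymp nr_n.$$

Given $\Sigma$, the variance of $V$ is $O(n)$ by Lemma B.1. Changing one $\Xi_B$ changes $\mathbb E[V\mid\Sigma]$ by $O(\varepsilon\eta)$. The Efron–Stein inequality then gives $\operatorname{Var}_jV=O(n)=o(\Gamma^2)$.

Thus, under either mixture, $|V-\mathbb E_jV|<\Gamma/4$ with probability tending to one. Any $\widehat V$ defines a test, which selects the closer of $\mathbb E_0V$ and $\mathbb E_1V$. Its two error probabilities add up to at least $3/4$. Hence
$$\max_j\mathbb P_j\big(|\widehat V-V|\ge\Gamma/4\big)\ge\tfrac38-o(1).$$
This completes the proof of Theorem 3. □

### C.3. Proof of Proposition 6.1

For synchronous ticks, $\widetilde V=\sum_IX_I^2Y_I^2$ has conditional mean $V+D$. On the stationary scale,
$$\mathbb ED=2\iint_{s<t}e^{-\lambda(t-s)}c_sc_t\,ds\,dt.$$
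With $I'$ the interval that follows $I$, put
$$\widehat D=\sum_Iw\big(\lambda(|I|+|I'|)\big)\,X_IY_IX_{I'}Y_{I'},\qquad w(x)=\Big(1-\frac d{dx}\Big)^2\frac2x=\frac2x+\frac4{x^2}+\frac4{x^3}.$$
Two points at distance $u$ lie in adjacent intervals with probability $\lambda ue^{-\lambda u}$. As in Proposition 5.1, the conditional mean of the weight is then $2/(\lambda u)$. Hence $\mathbb E\widehat D=\mathbb ED$.

Now keep only the inner pairs with $L=|I|+|I'|>1/n$. The proof of Lemma B.1 applies with three endpoints, for which $\mu(L\in du)=Cu\,du$. The restriction changes the mean by at most $C+Cn\int_0^{1/n}u^{-3}u^2u\,du=O(1)$.

The terms with $L>2$ form a chain sum, as do $\widetilde V$ and $V$. The terms with $L\le2$ have variance at most $Cn\int_{1/n}^2u^{-6}u^4u\,du\lesssim n\log n$. With the restricted sum we therefore have $\|\widetilde V-\widehat D-V\|_2\lesssim\sqrt{n\log n}$. □
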